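# Exploration Conscious Reinforcement Learning with Correlated Noise: A Dichotomy and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration-conscious agent maximizes the return it collects while exploration is switched on. For exploration drawn afresh at every step, Shani, Efroni and Mannor (2019) reduced this criterion to a surrogate Markov Decision Process (MDP). They left open the case of Ornstein–Uhlenbeck noise, and a unified treatment of exploration mechanisms. We address both.

First, we classify all stationary mechanisms by one rank-one condition. If it holds, a stationary policy is optimal and policy iteration finds it. If it fails, approximating the best stationary policy is NP-hard. Sticky actions and temporally extended $\epsilon$-greedy satisfy the condition. Additive noise satisfies it only if it is i.i.d.

Second, for Ornstein–Uhlenbeck noise with correlation $\rho$ in dimension $d$, ignoring the correlation costs $\Theta(\min\{1,d\rho^2/\sqrt{1-\gamma}\})$ in the worst case. For fixed $d$, no polynomial-time algorithm does better by more than a constant factor, unless P = NP.

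## 1 Introduction

Most Reinforcement Learning (RL) agents explore through a fixed mechanism that stands between the action they choose and the action they execute. Shani et al. (2019) proposed to optimize the policy with this mechanism in place. For $\epsilon$-greedy exploration and white Gaussian noise, the mechanism can be absorbed into the rewards and transitions, and Dynamic Programming applies to the resulting surrogate MDP.

Many mechanisms used in practice are correlated in time. Examples are the Ornstein–Uhlenbeck (OU) noise of DDPG (Lillicrap et al., 2016), pink noise (Eberhard et al., 2023), and $\epsilon z$-greedy, which repeats a random action for a random duration (Dabney et al., 2021).

Correlation makes the route to a state informative about the noise. Imagine a robot that can reach a narrow bridge from two corridors. It arrives through the first when the noise has been pushing it left, and through the second when the noise has been pushing it right. The best action on the bridge depends on the traffic in each corridor, and hence on decisions made upstream. The usual backward induction fails.

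We determine exactly which mechanisms suffer from this, and how much it matters for OU noise. Our contributions are:

- **A dichotomy.** Every stationary mechanism either admits Dynamic Programming over stationary policies in all MDPs, or makes the criterion NP-hard to approximate (Theorem 1). No Markov, mixing or ergodicity assumption is placed on the noise.
- **A second-order bound.** A policy that is conscious of white Gaussian noise is insensitive to correlation at first order (Theorem 4). For fixed $d$ it stays near-optimal up to horizons of order $\rho^{-4}$, although the two noises can be told apart after order $\rho^{-2}$ steps.
- **Matching lower bounds.** This bound is tight, and for fixed $d$ it is NP-hard to improve (Theorem 5). Giving the policy memory does not restore tractability, because an MDP can use the noise to hide an arbitrary state from the agent (Theorem 6).

## 2 Preliminaries

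An MDP has a finite state space $\mathcal S$, a measurable action space $\mathcal A$, measurable transitions $P(s'\mid s,a)$ and rewards $r(s,a)\in[0,1]$, an initial distribution, and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

At time $t$ the agent makes a *choice* $c_t$ from a nonempty set $\mathcal C(s_t)\subseteq\mathcal C$. A mechanism turns the choices into the *action* $a_t$. Rewards and transitions depend on the action only.

**Definition 1.** A *stationary mechanism* consists of a probability space $\Omega$, a measure-preserving map $\vartheta$, an idle choice $c^\circ$, and a measurable rule
$$a_t=F(\vartheta^t\omega;\,c_t,c_{t-1},\dots),\qquad c_t=c^\circ\text{ for }t<0.$$
The function $F(\omega;\cdot)$ depends only on its first $1+N(\omega)$ arguments, for an almost surely finite random variable $N$. The seed $\omega$ is independent of the MDP's randomness.

Any stationary noise process gives such a mechanism, with $N=0$. A mechanism is *finite-state* if $\mathcal C$ and $\mathcal A$ are finite and its input-output law is generated by a finite internal state with rational transition probabilities.

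The *exploration-conscious criterion* is
$$J^*=\sup_\mu J(\mu),\qquad J(\mu)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad c_t=\mu(s_t).\tag{1}$$
The supremum is over stationary policies, and returns lie in $[0,1]$.

In complexity statements the mechanism is fixed and the MDP is the input. In the NP-hardness results, rewards and transitions are rational combinations of a fixed finite list of functions of the action.

Let $\mathrm{mc}(G)$ be the largest fraction of edges in a cut of a graph $G$. We use the fact that, for some constants $0<\lambda_0<\lambda_1\le1$, it is NP-hard to distinguish $\mathrm{mc}(G)\ge\lambda_1$ from $\mathrm{mc}(G)\le\lambda_0$ (Håstad, 2001).

## 3 The criterion for a general mechanism

In this section the sets $\mathcal C(s)$ are finite. We define the effect of a choice, state the dichotomy, and apply it to common mechanisms.

### 3.1 Separable mechanisms and the dichotomy

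A *word* is a finite sequence $h=(c_0,g_0)\cdots(c_{k-1},g_{k-1})$ of choices and measurable functions $g_i:\mathcal A\to[0,1]$. To run it, feed the choices to the mechanism and toss a coin of bias $g_i(a_i)$ at step $i$. The word is *accepted* if all coins succeed, which has probability
$$\langle h\rangle=\mathbb E\prod_i g_i(a_i).$$

A *probe* is a pair $\tau=(g,h')$ of one such function and a word. The effect of choosing $c$ rather than $c'$ after $h$, as seen by $\tau$, is
$$D_{c,c'}(h,\tau)=\langle h\,(c,g)\,h'\rangle-\langle h\,(c',g)\,h'\rangle .$$

**Definition 2.** A mechanism is *separable* if for every $c,c'$ there are functions $w_{c,c'}\ge0$ and $\psi_{c,c'}$ such that
$$D_{c,c'}(h,\tau)=w_{c,c'}(h)\,\psi_{c,c'}(\tau)\qquad\text{for all }h,\tau .$$

Thus the past may determine how much a choice matters, but not in what way.

**Theorem 1.** Fix a stationary mechanism.

1. Suppose it is separable. Then every MDP has a deterministic stationary policy that is optimal from every initial state, among all policies that see past states, choices and actions. Policy iteration is within $\gamma^k$ of optimal after $k$ steps. For a finite-state mechanism it solves (1) exactly, in time polynomial in the input size and $H$.
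2. Suppose it is not separable. Then some MDP has no stationary policy that is optimal from every initial state. Moreover, for every $\gamma\in(0,1)$ there is $\varepsilon>0$ such that approximating $J^*$ within $\varepsilon$ is NP-hard.

The proofs are in Appendices A and B. The hardness also holds for randomized stationary policies.

### 3.2 Which mechanisms are separable

An *option mechanism* ignores the choice except at restart times. Whether $t$ is a restart does not depend on $c_t$. From a restart onward, its behavior follows a fixed law that does not depend on the past.

An *override mechanism* has $\mathcal C=\mathcal A$ finite, with at least two elements, and a stationary process $\xi_t\in\mathcal A\cup\{*\}$. It executes $c_t$ if $\xi_t=*$, and executes $\xi_t$ otherwise. This is $\epsilon$-greedy with arbitrary temporal dependence.

**Corollary 2.** The following hold.

1. Every option mechanism is separable.
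2. An override mechanism is separable if and only if the past and future of $\xi$ are independent given $\xi_t=*$. Otherwise the NP-hardness holds even with $\mathcal C(s)=\mathcal A$ in all states.
3. Stationary additive noise $a_t=c_t+\xi_t$ on $\mathbb R^d$ is separable if and only if it is i.i.d.

The proof is in Appendix C. Hence $\epsilon z$-greedy and sticky actions (Machado et al., 2018) admit Dynamic Programming, however long their correlations last. In contrast, drawing $\epsilon$ once per episode from two values in $[0,1)$ makes the criterion NP-hard. So does any dependence at all in additive noise.

## 4 Exploration-Conscious Continuous Control

We now make the picture quantitative for Gaussian noise. Except in Theorem 6, all choices in $\mathbb R^d$ are allowed. Any clipping of actions is treated as part of the MDP.

Let $a_t=c_t+\xi_t$, where the coordinates of $(\xi_t)_{t\in\mathbb Z}$ are independent copies of a centered stationary Gaussian process of variance $\sigma^2$. Let $m_t=\mathbb E[\xi_t\mid\xi_j,\ j<t]$. Define $\kappa\in[0,1]$ by $m_t\sim\mathcal N(0,\kappa^2\sigma^2I)$, so that $\kappa^2$ is the predictable fraction of the variance. For OU noise,
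$$\xi_t=\rho\,\xi_{t-1}+\sigma\sqrt{1-\rho^2}\,Z_t$$
with independent standard normal $Z_t$, and $\kappa=|\rho|$.

The white-noise surrogate of Shani et al. has the optimal value
$$v_\sigma(s)=\sup_c\mathbb E\,q_\sigma(s,c+\sigma Z),\qquad q_\sigma(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v_\sigma(s').$$
A policy is *$\delta$-greedy* if it attains this supremum within $\delta$ in every state. It is *$\sigma$-optimal* if $\delta=0$.

One could make the problem Markov by showing the past noise to the policy. Let $J^{\rm full}\ge J^*$ be the best return of a policy that sees the whole history, including all past noise.

**Lemma 3.** $J^{\rm full}=\mathbb E\,v_{\sigma\sqrt{1-\kappa^2}}(s_0)$.

Such a policy subtracts $m_t$, and so explores with white noise. This cancels the correlation that the mechanism was meant to supply. In (1), as in DDPG, the actor does not see the noise.

### 4.1 Performance bounds when the correlation is ignored

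**Theorem 4.** Let $\mu$ be $\delta$-greedy for the white-noise surrogate, with $\delta\in[0,1]$. Then $J(\mu)$, $J^*$, $J^{\rm full}$ and $\mathbb E\,v_\sigma(s_0)$ all lie in an interval of length
$$10\,d\kappa^2\sqrt H+4H\sqrt\delta .$$

The proof is in Appendix D. It needs no smoothness of the MDP and no decay of correlations.

Comparing the two noise laws in total variation gives only $O(\kappa\sqrt{dH})$. The improvement comes from consciousness. To first order, correlation shifts the mean of the next action, and a $\sigma$-optimal policy has zero derivative with respect to such shifts.

### 4.2 Lower bounds

**Theorem 5.** There is an absolute constant $c_*>0$ such that the following hold for OU noise with any $0<|\rho|<1$, $d\ge1$ and $\gamma\in[\frac12,1)$.

1. Some MDP has a $\sigma$-optimal policy $\mu$ with $J(\mu)\le J^*-c_*\min\{1,d\rho^2\sqrt H\}$.
2. It is NP-hard to approximate $J^*$ within $c_*\min\{1,\rho^2\sqrt H\}$.
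3. For every $\varepsilon\in(0,\frac12)$, if $\gamma$ is close enough to $1$, it is NP-hard to distinguish $J^*\ge1-\varepsilon$ from $J^*\le\varepsilon$.

The proof is in Appendix E. For fixed $d$, Theorems 4 and 5 locate a threshold at
$$|\rho|\asymp(1-\gamma)^{1/4}.$$
Well below it, the white-noise surrogate nearly solves the OU-conscious criterion. Above it, a constant error is unavoidable in polynomial time unless P = NP.

The reduction behind Theorem 5 uses the policy's lack of memory. The next theorem allows the policy to remember all states and all of its own choices, which is the record kept by the Surrogate algorithms of Shani et al. It shows that the problem then contains every partially observed MDP (POMDP).

**Theorem 6.** Fix OU noise with $0<|\rho|<1$. Consider a POMDP with $n$ hidden states that ends in success or failure after $K$ steps. In time polynomial in its size, $K$ and $1/\varepsilon$, one can build an MDP with finite choice sets, $H=O(K/\varepsilon)$ and $d=O(\log^2(nK/\varepsilon))$, with the following property. The best return of a policy that sees all past states and choices is within $\varepsilon$ of the optimal success probability of the POMDP.

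Consequently, when $d$ and $H$ are part of the input, approximating this return within some constant is PSPACE-hard.

The MDP uses the noise as a one-time pad. It stores an encrypted hidden state, and decrypts it with the next, correlated, noise sample (see Appendix F).

## 5 Algorithms

Let $Q^\mu(h,s,c)$ be the expected return when we first run $h$, then start the MDP in $s$, choose $c$, and follow $\mu$. The return is counted as zero unless $h$ is accepted, and discounting starts at $s$. For a separable mechanism, one word per pair of choices suffices to compare them.

**Algorithm 1: Exploration-conscious policy iteration**

1. For each pair with $D_{c,c'}\not\equiv0$, fix a word $h_{c,c'}$ with $w_{c,c'}(h_{c,c'})>0$. Start from any stationary $\mu$.
2. Evaluate $\mu$. For a finite-state mechanism, this is a linear system on pairs of an internal state and an MDP state.
3. In each state $s$, compare $c$ and $c'$ by $Q^\mu(h_{c,c'},s,\cdot)$, declaring a tie if $D_{c,c'}\equiv0$. Let the new $\mu(s)$ be a choice that loses no comparison.
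4. Return to step 2.

For Gaussian noise, the algorithm is value iteration on the white-noise surrogate. The map $c\mapsto\mathbb E\,q(s,c+\sigma Z)$ is $1/\sigma$-Lipschitz for every $q$ with values in $[0,1]$. Suppose the data are trigonometric polynomials in $a/\sigma$, as they are in Theorem 5.2. Then, for fixed $d,\gamma,\delta$, grid search gives a $\delta$-greedy policy in polynomial time. On this class, ignoring the correlation is an optimal polynomial-time approximation, up to a factor $O(d)$, unless P = NP.

## 6 Relation to existing work

Exploration-conscious updates go back to John (1994). The criterion, the surrogate MDP and the two questions treated here are due to Shani et al. (2019). That options give a semi-Markov decision process is classical (Sutton et al., 1999), and is the idea behind Corollary 2.1. Theorem 1 supplies the exact boundary and the converse. Its language of words is that of predictive state representations (Littman et al., 2001). A rank-one condition also governs the dichotomy of Bulatov and Grohe (2005) for partition functions.

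Planning in POMDPs is hard with memory (Papadimitriou and Tsitsiklis, 1987) and without it (Littman, 1994; Vlassis et al., 2012). Those reductions design the hidden process. Here the MDP is fully observed, and the hidden process is prescribed and may be arbitrarily close to white noise. In Theorem 5 an earlier decision signals to a later one, a difficulty known since Witsenhausen (1968).

Korenkevych et al. (2019) and Szulc et al. (2020) learn with autocorrelated noise by letting the policy or the value function depend on the noise history. Closest to Theorem 4, Leon and Kara (2026) use filter stability to bound the loss from applying a finite-order model to a system with correlated noise. They assume exponentially decaying dependence. Our setting is narrower in that the noise is Gaussian and acts on the action. We know of no earlier bound for it that is quadratic in the correlation, or matched by a hardness result.

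The factor $\sqrt H$ comes from a total-variance argument of the kind used by Azar et al. (2013). The encryption in Theorem 6 is the code-offset construction of Juels and Wattenberg (1999); see also Maurer (1993).

## 7 Summary

Dynamic Programming over stationary policies extends from white exploration to exactly the separable mechanisms. Every other stationary mechanism gives an NP-hard criterion. OU noise is on the hard side, and in fixed dimension its best polynomial-time error has order $\min\{1,\rho^2/\sqrt{1-\gamma}\}$, assuming P ≠ NP. An agent that needs both persistent exploration and a tractable conscious criterion can obtain them from options.

Some questions remain. The computational lower bound of Theorem 5 lacks the factor $d$. Theorem 6 uses restricted choice sets and a growing dimension. Theorem 1.2 also uses restricted choice sets, which we removed for override mechanisms and for the Gaussian noise of Section 4, but not in general.

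## A Proof of Theorem 1.1: Dynamic Programming

Consider functions $V(h,s)$ with $0\le V(h,s)\le\langle h\rangle$, and define
$$T^cV(h,s)=(1-\gamma)\langle h\,(c,r(s,\cdot))\rangle+\gamma\sum_{s'}V\big(h\,(c,P(s'\mid s,\cdot)),\,s'\big).$$
Let $T^\mu$ use $c=\mu(s)$, and let $T$ maximize over $c\in\mathcal C(s)$. We have $\sum_{s'}\langle h\,(c,P(s'\mid s,\cdot))\rangle=\langle h\rangle$. Hence these operators are monotone $\gamma$-contractions for the norm $\sup|V(h,s)|/\langle h\rangle$. The fixed point of $T^\mu$ is $V^\mu(h,s)=Q^\mu(h,s,\mu(s))$, and $Q^\mu(h,s,c)=T^cV^\mu(h,s)$. Let $V^*$ be the fixed point of $T$.

**The greedy step is stationary.** Expand $Q^\mu(h,s,c)$ over the time of a reward and the sequence of states leading to it. This writes it as a convergent nonnegative combination of terms $\langle h\,(c,g)\,h'\rangle$. The coefficients and the probes $(g,h')$ depend on $s$ and $\mu$, but not on $h$ or $c$. By separability,
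$$Q^\mu(h,s,c)-Q^\mu(h,s,c')=w_{c,c'}(h)\cdot(\text{a number independent of }h).$$
So of any two choices, one is at least as good as the other for all $h$. This relation is transitive, and therefore some choice in $\mathcal C(s)$ is best for all $h$. Algorithm 1 selects such a choice.

**Convergence.** The iterates satisfy $T^{\mu_{k+1}}V^{\mu_k}=TV^{\mu_k}\ge V^{\mu_k}$. Monotonicity gives $V^*\ge V^{\mu_{k+1}}\ge TV^{\mu_k}$, and so $\|V^*-V^{\mu_k}\|\le\gamma^k$. There are finitely many stationary policies, so eventually $V^\mu=V^*$. For this $\mu$,
$$V^\mu(h,s)-Q^\mu(h,s,c)\ge0\qquad\text{for all }h,\ s,\ c\in\mathcal C(s).\tag{2}$$

**Policies that see the history.** Fix $s$, $c$ and the $t$ choices in $h$. The left side of (2) is the integral of $\prod_ig_i(a_i)$ against a finite signed measure on $\mathcal A^t$. This measure is nonnegative on rectangles, so it is nonnegative. Thus (2) remains true with any bounded nonnegative weight on the past actions.

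Let $\pi$ be a history-dependent policy, and let $\pi_t$ follow $\pi$ for $t$ steps and then $\mu$. Fix the states $s_0,\dots,s_t$ and choices $c_0,\dots,c_t$. Take as the weight the product of the transition probabilities and the probabilities that $\pi$ makes these choices. Summing over all such sequences gives $J(\pi_{t+1})\le J(\pi_t)$. Hence $J(\pi)=\lim_tJ(\pi_t)\le J(\mu)$.

**Running time.** For a finite-state mechanism, the words $h_{c,c'}$ can be taken to use indicator functions, by multilinearity. Each iteration then takes polynomial time. The values $V^\mu(\emptyset,s)$ are rationals of polynomial bit length, so distinct values differ by at least $2^{-\mathrm{poly}}$. Thus $H\cdot\mathrm{poly}$ iterations give an exactly optimal policy. ∎

## B Proof of Theorem 1.2: Hardness

An MDP runs a word along a path of states, each with a single allowed choice. We also use a sink with zero reward.

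**Step 1: A conflict.** Fix $c,c'$ for which Definition 2 fails. The functions $D_{c,c'}(h,\cdot)$ do not lie on one ray. So two of them are linearly independent, or two nonzero ones are negative multiples of each other. In both cases there are words $h_+,h_-$, probes $\tau_1,\tau_2$ and rationals $\beta_1,\beta_2\in[-\frac12,\frac12]$ such that
$$\Delta(h)=\tfrac12\sum_{i=1,2}\beta_iD_{c,c'}(h,\tau_i)\qquad\text{satisfies}\qquad\Delta(h_+)>0>\Delta(h_-).$$
Pad the probes to equal length with letters $(c^\circ,1)$.

A *test* starts in a state with choices $\{c,c'\}$, which we encode as $+1,-1$. On leaving this state it draws $i\in\{1,2\}$ uniformly, and it runs $\tau_i$ to the end. It then *passes* with probability $\frac12+\beta_i\mathbf 1\{\text{all coins succeeded}\}$, and otherwise *fails*.

Changing the choice from $-1$ to $+1$ raises the probability that $h$ is accepted and the test passes by $\Delta(h)$. Let paths for $h_+$ and $h_-$ lead, on acceptance, into one test, and reward a pass. The two initial states require opposite choices. This proves the first claim.

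**Step 2: Couplings of both signs.** A *block* runs $h_+$ and, on acceptance, a test. Let its length be $b$. For a block started at time $0$, let $A^+(\omega,x)$ and $A^-(\omega,x)$ be the probabilities of acceptance followed by a pass or a fail, given the seed $\omega$ and the choice $x$. Put $X=A^+(\cdot,1)-A^+(\cdot,-1)$. Then $\mathbb EX=\Delta(h_+)>0$. Since $A^++A^-$ does not depend on $x$, the corresponding difference for $A^-$ is $-X$.

Run one block at time $0$ with choice $x$. Then feed idle choices, and run a second block at time $n>b$ with choice $y$. Let $R^+(x,y)$ be the probability that both pass. Let $R^-(x,y)$ be the probability that the first fails and the second passes. Let $I^\pm$ be the coefficient of $xy$ in the multilinear polynomial $R^\pm$.

On the event that $N(\vartheta^{n+i}\omega)\le n-b$ for all $0\le i<b$, the second block acts as a block started at time $0$ with seed $\vartheta^n\omega$. The probability of this event tends to one. Hence
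$$4I^\pm=\pm\,\mathbb E[X\cdot X\circ\vartheta^n]+o(1).$$
By the mean ergodic theorem, the Cesàro averages of $\mathbb E[X\cdot X\circ\vartheta^n]$ converge to $\mathbb E[\mathbb E[X\mid\mathcal I]^2]\ge(\mathbb EX)^2>0$, where $\mathcal I$ is the invariant $\sigma$-field. We can therefore fix $n$ with $I^+>0>I^-$.

**Step 3: The reduction.** Let $G$ have edge set $\mathcal E$, with each edge oriented as $\ell=(u,u')$. Give each vertex a block with choice $x_u$, and each edge a block with choice $y_\ell$. An edge block pays reward $1$ on a pass. For a small constant $p>0$, put $p_\pm=p/|I^\pm|$.

Start in the block of $u$ with probability $\deg(u)/(4|\mathcal E|)$. After its test, draw a uniform edge $\ell$ incident to $u$.

- If $u$ is the first endpoint of $\ell$ and the test passed, continue with probability $p_+$.
- If $u$ is the second endpoint and the test failed, continue with probability $p_-$.

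To continue means to idle until time $n$ and enter the block of $\ell$. All other trajectories go to the sink. The return is
$$\frac{(1-\gamma)\gamma^{n+b}}{4|\mathcal E|}\sum_{\ell=(u,u')}\big[p_+R^+(x_u,y_\ell)+p_-R^-(x_{u'},y_\ell)\big].$$
Its quadratic part is $\frac\Gamma{|\mathcal E|}\sum_\ell y_\ell(x_u-x_{u'})$, where $\Gamma=p(1-\gamma)\gamma^{n+b}/4$. We now cancel its linear part.

The coefficient of $x_u$ is $O(p\deg(u)/|\mathcal E|)$. Since $\Delta(h_+)>0$, it is cancelled by a reward of size $O(p)$, paid either on a pass or on a fail of the block of $u$.

The coefficient of $y_\ell$ is $O(p/|\mathcal E|)$. Since $\Delta(h_+)>0>\Delta(h_-)$, it is cancelled by initial mass $O(p/|\mathcal E|)$ on a new path for $h_+$ or $h_-$ that leads into the test of $\ell$. Unused initial mass goes to the sink.

For small $p$ this is a valid MDP, and
$$J=\text{const}+\frac\Gamma{|\mathcal E|}\sum_{\ell=(u,u')}y_\ell(x_u-x_{u'}),\qquad J^*=\text{const}+2\Gamma\,\mathrm{mc}(G).$$
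No test is visited twice, so randomized policies only replace $x,y$ by their means.

All parameters, and the additive constant, are computed from $G$ and finitely many real numbers that depend only on the mechanism and $\gamma$. Trajectories reach the sink in a bounded number of steps. So fixed rational approximations of these numbers change every return by an arbitrarily small amount, uniformly in $G$. The claim follows with $\varepsilon=\Gamma(\lambda_1-\lambda_0)/2$. ∎

## C Proof of Corollary 2

**1.** The choice after $h$ matters only if that time is a restart, and the future then does not depend on $h$. Take $w(h)$ to be the probability that $h$ is accepted and a restart follows.

**2.** View $h$ and $h'$ as functions of the noise before and after time $t=|h|$. Then
$$D_{c,c'}(h,(g,h'))=(g(c)-g(c'))\;\mathbb E[h\,\mathbf 1\{\xi_t=*\}\,h'].$$
Single letters span all functions of $\xi_i$. Indeed, subtracting $(c',\mathbf 1_c)$ from $(c,\mathbf 1_c)$ gives $\mathbf 1\{\xi_i=*\}$, and $(c',\mathbf 1_c)$ itself is $\mathbf 1\{\xi_i=c\}$. By stationarity, the expectation therefore factors exactly when past and future are independent given $\xi_t=*$. In that case $w(h)=\mathbb E[h\,\mathbf 1\{\xi_t=*\}]\ge0$.

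To remove the choice sets from Appendix B, let each trajectory that is rejected or discontinued finish its route in reward-free copies of the remaining states. The sequence of sets $\mathcal C(s_t)$ is then independent of the noise and of the policy. Now allow all choices, and pay a bonus $4^j\mathbf 1\{a\in\mathcal C(s)\}$ in a state $j\ge1$ steps from the sink.

Replacing a choice outside $\mathcal C(s)$ by one inside matters only when $\xi_t=*$. It then gains $4^j$ and loses at most $2+\sum_{1\le i<j}4^i<4^j$. So some optimal policy respects the sets. All policies that respect them collect the same expected bonus. Rescale the rewards to $[0,1]$.

**3.** For i.i.d. noise take $w(h)=\langle h\rangle$. Conversely, fix $c=0$ and $c'\ne0$. Let $\nu_h$ be the law of $\xi_{|h|}$ weighted by the acceptance of $h$. On probes $(g,\emptyset)$, the function $D_{c,c'}(h,\cdot)$ is integration against $\nu_h$ minus its translate by $c'$.

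A finite signed measure on $\mathbb R^d$ that is invariant under a nonzero translation vanishes. Thus $w(\emptyset)>0$, and separability gives $\nu_h=(w(h)/w(\emptyset))\,\nu_\emptyset$. Comparing total masses gives $\nu_h=\langle h\rangle\nu_\emptyset$. So each $\xi_t$ is independent of its predecessors. ∎

## D Proofs of Lemma 3 and Theorem 4

Rescale so that $\sigma=1$. Let $\mathcal F_t$ be generated by the noise before time $t$ and the states up to time $t$. Given $\mathcal F_t$, we have $\xi_t\sim\mathcal N(m_t,(1-\kappa^2)I)$.

A policy that sees the past noise can treat $c_t+m_t$ as its choice. It then faces the white-noise problem with variance $1-\kappa^2$. This proves Lemma 3.

For Theorem 4, put $\theta=d\kappa^2\sqrt H$. We may assume $\theta\le1/10$, and so $d\kappa^2\le1/10$. Write $v=v_1$ and $q=q_1$.

**Step 1: An upper bound on $J^{\rm full}$.** We have $\mathrm{KL}(\mathcal N(0,1-\kappa^2)\,\|\,\mathcal N(0,1))\le\kappa^4/2$. By Pinsker's inequality, the expected reward of any policy at time $t$ differs between these two white noises by at most $\frac12\kappa^2\sqrt{d(t+1)}$. Average with weights $(1-\gamma)\gamma^t$ and use Jensen's inequality. With Lemma 3 this gives
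$$J^{\rm full}\le\mathbb E\,v(s_0)+\theta/2.\tag{3}$$

**Step 2: A Gaussian estimate.** Let $\phi$ be the density of $\mathcal N(0,I)$ and $p_m$ the density of $\mathcal N(m,(1-\kappa^2)I)$. Define
$$\chi(m)=\int\frac{\big(p_m(z)-\phi(z)(1+m\cdot z)\big)^2}{p_m(z)}\,dz=\int\frac{\phi(z)^2(1+m\cdot z)^2}{p_m(z)}\,dz-1.$$
We claim that
$$\mathbb E\,\chi(m_t)\le11\,d^2\kappa^4.\tag{4}$$

Write $m_t=\kappa y$ with $y$ standard normal, and put $x=\kappa^2$. The weight $\phi(y)\phi(z)^2/p_{\kappa y}(z)$ factors over coordinates. Each factor is $(1-x)/\sqrt{1-4x}$ times a centered Gaussian density in $(y_i,z_i)$, with both variances $(1-2x)/(1-4x)$ and covariance $-\kappa/(1-4x)$. Computing the mean and variance of $\kappa\,y\cdot z$ gives
$$1+\mathbb E\chi=\Big(\frac{1-x}{\sqrt{1-4x}}\Big)^{d}\left[\Big(1-\frac{dx}{1-4x}\Big)^2+dx\,\frac{(1-2x)^2+x}{(1-4x)^2}\right].$$
For $x\le1/10$, the logarithm of the first factor is at most $dx+7dx^2$. The bracket equals
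$$1+dx\,\frac{-1+5x+4x^2}{(1-4x)^2}+\frac{d^2x^2}{(1-4x)^2}\le1-dx+3d^2x^2.$$
Hence $\log(1+\mathbb E\chi)\le10d^2x^2\le1/10$, which gives (4).

**Step 3: The one-step error.** Run $\mu$ under the correlated noise. Define
$$f_t(z)=q(s_t,\mu(s_t)+z)-v(s_t),\qquad b_t=\int f_t\,p_{m_t},\qquad W_t=\int f_t^2\,p_{m_t}.$$
With $Y_t=(1-\gamma)r(s_t,a_t)+\gamma v(s_{t+1})$, we have $b_t=\mathbb E[Y_t-v(s_t)\mid\mathcal F_t]$. Telescoping gives
$$|J(\mu)-\mathbb E\,v(s_0)|\le B:=\sum_t\gamma^t\,\mathbb E|b_t|<\infty.$$

The function $c\mapsto\mathbb E\,q(s_t,c+Z)$ has Hessian of operator norm at most $\mathbb E|Z_1^2-1|\le1$. At $\mu(s_t)$ it is within $\delta$ of its supremum $v(s_t)$, and its gradient is $\int zf_t\phi$. A step along this gradient gains at least half its squared norm. Therefore
$$\Big|\int f_t\phi\Big|\le\delta,\qquad\Big\|\int zf_t\phi\Big\|\le\sqrt{2\delta}.$$
Subtract $\phi(z)(1+m_t\cdot z)$ from $p_{m_t}$ and apply Cauchy–Schwarz:
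$$|b_t|\le\sqrt{W_t\,\chi(m_t)}+\delta+\|m_t\|\sqrt{2\delta}.$$
We have $\mathbb E\|m_t\|\le1/\sqrt{10}$. A second application of Cauchy–Schwarz, together with (4), gives
$$B\le\sqrt{11}\,\theta\,\Big(\sum_t\gamma^t\,\mathbb EW_t\Big)^{1/2}+2H\sqrt\delta.\tag{5}$$

**Step 4: The total variance.** Let $\bar v_t=v(s_t)-\frac12$. By convexity, $(Y_t-\frac12)^2\le(1-\gamma)/4+\gamma\bar v_{t+1}^2$. By Jensen's inequality,
$$\mathbb EW_t\le\mathbb E(Y_t-v(s_t))^2=\mathbb E(Y_t-\tfrac12)^2-\mathbb E\bar v_t^2-2\,\mathbb E\bar v_tb_t.$$
Multiply by $\gamma^t$ and sum. The squares telescope and $|\bar v_t|\le\frac12$, so $\sum_t\gamma^t\mathbb EW_t\le\frac14+B$.

Insert this in (5), and use $\sqrt{1/4+B}\le\frac12+\sqrt B$ and $\sqrt{11}\,\theta\sqrt B\le(11\theta^2+B)/2$. We obtain
$$B\le\sqrt{11}\,\theta+11\theta^2+4H\sqrt\delta\le5\theta+4H\sqrt\delta.$$
Together with (3) and $J(\mu)\le J^*\le J^{\rm full}$, this proves the theorem. ∎

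## E Proof of Theorem 5

Again let $\sigma=1$. A *game* is a two-step MDP that ends in a win or a loss. We first show how to amplify a gap in winning probability, and then give two games.

**Lemma 7.** Fix $c_0\in(0,1]$. Let a game read $d$ coordinates, where $d\rho^2\le1$. Let $p_0,p_1\in[0,1]$ satisfy $p_1-p_0\ge c_0d\rho^2$. There is an MDP made of copies of the game, and numbers $J_0,J_1$, such that:

- a stationary policy that wins every copy, played alone, with probability at least $p_1$ has $J\ge J_1$;
- one that wins every copy with probability at most $p_0$ has $J\le J_0$;
- $J_1-J_0\ge c_1\min\{1,d\rho^2\sqrt H\}$, where $c_1>0$ depends only on $c_0$.

The arrangement of the copies and the numbers $J_0,J_1$ do not depend on the game.

*Proof.* Put $\Delta=c_0d\rho^2$ and assume, by lowering $p_1$, that $p_1=p_0+\Delta$. Play $n$ rounds, each consisting of the game and two steps that ignore the action. The state records the round and the number of wins. At the end, move to an absorbing state that pays $1$ if there were at least $k$ wins, and $0$ otherwise. The return is $\gamma^{4n}$ times the probability of at least $k$ wins.

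If $|\rho|\ge c_0/40$, take $n=k=1$. The gap $\gamma^4\Delta$ is then bounded below in terms of $c_0$.

Otherwise take $n=\lfloor\min\{H,\Delta^{-2}\}\rfloor$. The noise is Markov. So the KL divergence of the noise used in the rounds from independent rounds is $-(n-1)\frac d2\log(1-\rho^6)\le nd\rho^6$. Their total variation distance is at most $\sqrt{nd}\,|\rho|^3\le\Delta\sqrt n/40$.

With independent rounds, the number of wins dominates $\mathrm{Bin}(n,p_1)$ for the first kind of policy, and is dominated by $\mathrm{Bin}(n,p_0)$ for the second. Let $\mathcal K$ be the set of integers within $3\sqrt n$ of $np_0$. For $p\in[p_0,p_1]$, Chebyshev's inequality and $n\Delta\le\sqrt n$ give
$$\sum_{k\in\mathcal K}\frac{d}{dp}\Pr(\mathrm{Bin}(n,p)\ge k)=n\Pr(\mathrm{Bin}(n-1,p)+1\in\mathcal K)\ge\tfrac34n.$$
Since $|\mathcal K|\le7\sqrt n$, some $k$ separates the two binomial tails by $\Delta\sqrt n/10$. The gap in return is thus at least $\gamma^{4n}\Delta\sqrt n/20$. Finally, $\gamma^{4n}\ge\gamma^{4H}\ge4^{-4}$ and $\Delta\sqrt n\ge\min\{1,\Delta\sqrt H\}/\sqrt2$. ∎

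**Proof of part 1.** If $d\rho^2>1$, use only $\lfloor\rho^{-2}\rfloor$ coordinates. So assume $d\rho^2\le1$.

In the first step, the action $a$ generates independent signs $b_j$ with means $\sin a_j$, and the game moves to the state $b$. There, the action $a'$ wins with probability $\frac12(1+\cos(b\cdot a'/\sqrt d))$.

Under white noise, the choice $0$ is optimal in every state $b$, with a winning probability that does not depend on $b$. So the zero policy is $\sigma$-optimal, both in the game and in the MDP of Lemma 7.

Under OU noise, with first choice $0$,
$$\mathbb E\,e^{ib\cdot\xi_1/\sqrt d}=e^{-1/2}\big(1+ie^{-1/2}\sinh(\rho/\sqrt d)\big)^d=Re^{i\varphi}.$$
Here $R\ge e^{-1/2}$, and $\varphi=d\arctan(e^{-1/2}\sinh(\rho/\sqrt d))$ satisfies $\frac12|\rho|\sqrt d\le|\varphi|\le1$.

The zero policy wins with probability $\frac12(1+R\cos\varphi)$. Choosing $-\varphi b/\sqrt d$ in state $b$ wins with probability $\frac12(1+R)$. Since $1-\cos\varphi\ge\varphi^2/3$, the difference is at least $d\rho^2/40$. Apply Lemma 7. ∎

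**Proof of part 2.** We use one coordinate. Orient the edges of a graph $G$, and fix a rational $\eta\in(0,1)$ with $\lambda_1/(1+\eta)>\lambda_0/(1-\eta)$.

The game starts at a vertex $u$ drawn proportionally to its degree. After the action $a$, it draws a uniform incident edge $\ell$ and a sign $b$. The mean of $b$ is $\eta\cos a$ if $u$ is the first endpoint of $\ell$, and $-\eta\cos a$ otherwise. The next state is $(\ell,b)$, where the action $a'$ wins with probability $\frac12(1+\cos a')$.

Let the choices be $x_u$ and $y_{\ell,b}$. The winning probability is
$$\frac12+\frac1{2|\mathcal E|}\sum_{\ell=(u,u')}\sum_{b=\pm1}\mathbb E\Big[\Big(\frac12+\frac{b\eta}4\big(\cos(x_u+\xi_0)-\cos(x_{u'}+\xi_0)\big)\Big)\cos(y_{\ell,b}+\xi_1)\Big].$$
We have $\mathbb E\,e^{i\xi_1}=e^{-1/2}$ and
$$\mathbb E[\cos(x+\xi_0)e^{i\xi_1}]=e^{-1}(\cosh\rho\,\cos x-i\sinh\rho\,\sin x).$$
Maximizing over $y_{\ell,\pm1}$ therefore turns the sum over $b$ into $\frac12e^{-1/2}(|1+\zeta_\ell|+|1-\zeta_\ell|)$, where
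$$\zeta_\ell=\frac{\eta}{2\sqrt e}\big[\cosh\rho\,(\cos x_u-\cos x_{u'})-i\sinh\rho\,(\sin x_u-\sin x_{u'})\big],\qquad|\zeta_\ell|\le\eta.$$
Next,
$$|1\pm\zeta|-(1\pm\operatorname{Re}\zeta)=\frac{(\operatorname{Im}\zeta)^2}{|1\pm\zeta|+1\pm\operatorname{Re}\zeta},$$
and the denominator lies in $[2-2\eta,2+2\eta]$.

The average over edges of $(\sin x_u-\sin x_{u'})^2/4$ is convex in the numbers $\sin x_u\in[-1,1]$. Its maximum is therefore $\mathrm{mc}(G)$. Put $\Lambda=\frac14\eta^2e^{-3/2}\sinh^2\rho$. The best winning probability $p^*$ satisfies
$$\frac{\Lambda\,\mathrm{mc}(G)}{1+\eta}\le p^*-\frac{1+e^{-1/2}}2\le\frac{\Lambda\,\mathrm{mc}(G)}{1-\eta}.\tag{6}$$
So it is NP-hard to distinguish $p^*\ge p_1$ from $p^*\le p_0$, for fixed $p_0,p_1$ with $p_1-p_0\ge c_0\rho^2$ and an absolute constant $c_0$. Apply Lemma 7, and take $c_*<c_1/2$. ∎

The same game gives NP-hardness with unrestricted choices for every non-white Gaussian noise of Section 4. Place its two steps at a lag with nonzero correlation, and ignore the actions in between.

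**Proof of part 3.** Repeat the game of part 2 for $n$ rounds, with threshold $k=n(p_0+p_1)/2$. Choose $n$ so that both binomial error probabilities are at most $\varepsilon/3$. Then lengthen the pauses until the rounds are within $\varepsilon/3$ of independent in total variation. Finally, take $\gamma$ so close to $1$ that discounting over all rounds loses at most $\varepsilon/3$. None of these choices depends on $G$. ∎

## F Proof of Theorem 6

Let $\sigma=1$. We may assume that the POMDP starts in a known state. Use one command coordinate and $L$ blocks of $m$ coordinates each.

**Commands.** The choice for the $j$-th POMDP action equals $Mj$ in the command coordinate and $0$ elsewhere. Rounding recovers $j$ from the executed action, except with probability at most $2e^{-M^2/8}$.

**Encryption.** Assign to the hidden states $x$ codewords $\mathrm{code}(x)\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. If $m\ge8\log n$, a greedy search finds them in time $2^{O(m)}$. Let $z_t$ be the vector of signs of $a_t$ in block $t\bmod L$.

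The MDP state at time $t+1$ consists of the time, the POMDP observation, and the ciphertext $\mathrm{code}(x_{t+1})\odot z_t$, where $\odot$ is the coordinatewise product. The transition at time $t$ recovers $x_t$ and the command, simulates one POMDP step, and encrypts $x_{t+1}$. After $K$ steps it enters an absorbing state that pays $1$ on success and $0$ on failure.

**Decryption.** To recover $x_t$, multiply the ciphertext by $\operatorname{sign}(\rho)$ and by the signs of $a_t$ in block $(t-1)\bmod L$. Then take the nearest codeword.

The product is $\mathrm{code}(x_t)$ with each coordinate flipped independently with probability $\frac12-\beta$, where $\beta=\arcsin|\rho|/\pi$. Decoding is correct if, for every pair of codewords, fewer than half of the positions in which they differ are flipped. This event depends only on the noise. By Hoeffding's inequality it fails with probability at most $n^2e^{-\beta^2m/2}$.

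**Secrecy.** Under any policy, the MDP agrees with an ideal process that always uses the true state and command, except with probability $K(2e^{-M^2/8}+n^2e^{-\beta^2m/2})$.

In the ideal process the noise enters only through the pads $z_t$. Different blocks are independent, and each block is reused at lag $L$. So, once $\rho^{2L}\le\frac12$, the pads have KL divergence at most $Km\rho^{2L}$ from independent uniform vectors. With independent uniform pads, the ciphertexts are fresh random bits. A policy in the MDP is then exactly a randomized policy in the POMDP.

Choose $m=O(\log(nK/\varepsilon))$, $L=O(\log(Km/\varepsilon))$, $M=O(\sqrt{\log(K/\varepsilon)})$ and $1-\gamma=\varepsilon/(4K)$. Each of the four errors, from commands, decoding, pads and discounting, is then at most $\varepsilon/4$. A transition reads only the rounded command and $2m$ signs, so the MDP has a table of polynomial size. This proves the simulation.

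**Hardness.** Consider a CNF formula whose variables are set alternately by a player and by fair coins. It is PSPACE-hard to approximate, within some constant, the largest expected fraction of satisfied clauses (Condon et al., 1997). This fraction is the value of the POMDP that hides a uniformly random clause together with a bit recording whether it has been satisfied (Papadimitriou and Tsitsiklis, 1987). Applying the simulation to this POMDP completes the proof. ∎
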